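\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\veps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\lcs}{\mathsf{lcs}}
\newcommand{\vc}{\mathsf{vc}}
\newcommand{\cut}[1]{\|#1\|_{\square}}

\title{Dimension-Free Strong and Universal Weak Coresets\\ for Ulam $k$-Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ulam distance between two permutations of $d$ letters is the least number of letter moves that turn one into the other. Jaiswal and Kumar asked whether Ulam $k$-median has a universal weak coreset with approximation factor below $2$. We show that the factor can be $1+\veps$, with a size that is polynomial in $k$ for fixed $\veps$ and depends on neither the number $n$ of input permutations nor their length $d$. We also show that Ulam $k$-median has \emph{strong} coresets of size $O_\veps(k^2\log^2 2k)$, which preserve the cost of every choice of centers under every choice of cluster sizes.

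The strong coreset is built with $O(nk)$ distance computations. The candidate centers of the weak coreset are medians of $O_\veps(1)$ input permutations. Such medians are NP-hard to find, and using $\alpha$-approximate ones gives the factor $\alpha+\veps$. The constants hidden by $O_\veps$ are of tower type in $1/\veps$. Both results follow from a regularity theorem, which shows that the distance function on an Ulam ball has fat-shattering dimension independent of $d$.
\end{abstract}

\section{Introduction}

In the $k$-median problem we are given $n$ weighted points of a metric space, and we seek $k$ centers that minimize the total weighted distance from the points to their centers. A \emph{strong coreset} is a small weighted subset whose cost is within a factor $1\pm\veps$ of the cost of the input, for every choice of centers. Often the clusters must also obey constraints, such as bounds on their sizes, so that a point need not go to its nearest center. Coresets that preserve the cost under all size constraints are known~\cite{bcj22,pssw26}. In a general metric space their size is proportional to the logarithm of the number of possible centers.

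Jaiswal and Kumar~\cite{jk23} proposed \emph{universal weak coresets}, extending the weak coresets of~\cite{fms07}, as a way to avoid this factor. Such a coreset is a pair $(J,S)$. The set $J$ holds candidate centers, and it contains $(\alpha+\veps)$-approximate centers for any target clustering, which need not be known in advance. The weighted set $S$ has to preserve costs only for centers from $J$. They obtain $\alpha=1$ in Euclidean space, and $\alpha=2$ in every metric in which input points may serve as centers.

Their main example beyond these two cases is the Ulam metric. It is the edit distance on permutations, and its median problem is a basic form of rank aggregation. Algorithms with factors slightly below $2$ are known for it~\cite{cdk21,cdk23}, and~\cite{jk23} asks whether it has a $(2-\delta)$-universal weak coreset. Behind this question lies a more basic one. Does the Ulam metric compress like Euclidean space, with no loss and no dependence on the dimension, or like a general metric?

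\paragraph{Breaking the $d\log d$ barrier}
There are $d!$ possible centers, so the general bound gives strong coresets of size $O(k\veps^{-2}d\log d)$~\cite{fl11,pssw26}. We know of no earlier bound that is independent of both $n$ and $d$, even for $k=1$. The usual route to such a bound passes through Hilbert space, and that route is closed here: embedding the Ulam metric into $\ell_1$ or into squared $\ell_2$ needs distortion $\Omega(\log d/\log\log d)$~\cite{ak10}.

A coreset, however, needs less than an embedding. It is enough to understand the distance between two \emph{independent} random permutations. We prove that, up to a small average error, this distance is a combination of products $a(\pi)b(\tau)$ with bounded total coefficient. The proof writes the distance as the size of a minimum vertex cover and applies the regularity method to the cover.

\medskip
\noindent\underline{Informal result}: {\it For every fixed $\veps>0$, Ulam $k$-median has strong coresets of size $O(k^2\log^2 2k)$ and $1$-universal weak coresets of size $(2k)^{O(1)}$, for all $n$ and $d$. The strong coreset is built in near-linear time for fixed $k$. The weak coreset also needs medians of constantly many permutations, and $\alpha$-approximate medians give an $\alpha$-universal weak coreset.}

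\medskip
One consequence is that all the hardness of approximating the Ulam median is already present in instances with a constant number of permutations. Another is a $(3/2+\veps)$-approximation for size-constrained Ulam $k$-median, in fixed-parameter time in $k$ for each fixed $\veps$.

\paragraph{Related work}
Chakraborty, Das and Krauthgamer broke the factor $2$ for the Ulam median~\cite{cdk21} and $k$-median~\cite{cdk23}, and gave a $3/2$-approximation for any fixed number of permutations~\cite{cdk21}. Faster and more general algorithms followed~\cite{jky25,cdn26}, reaching the factor $1.968$. The median is hard to approximate within some constant factor already for four permutations~\cite{azgor26}. Small uniform samples are known to suffice for the median in $\ell_1$ and in metrics that embed into it, such as Kendall's tau~\cite{ck26}. Saks and Seshadhri~\cite{ss17} estimate the longest increasing subsequence with polylogarithmically many adaptive queries. Theirs is the closest structural result we know, but it concerns one pair of permutations at a time.

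Our new contribution is Theorem~\ref{thm:mixing}. Its proof uses the strong regularity lemma~\cite{fk99,afks00,tao06} and a jump inequality of the kind studied in ergodic theory~\cite{jkrw98}. The passage from Theorem~\ref{thm:mixing} to coresets adapts known ideas. The set $J$ is built in the manner of~\cite{kss10,abs10,bjk18,gjk20}, and $S$ uses the mass-preserving sampling and the dual analysis of~\cite{pssw26}.

\paragraph{Organization}
Section~\ref{sec:def} gives the definitions and states the regularity theorem. Section~\ref{sec:construction} constructs the coresets, and Section~\ref{sec:applications} applies them. Appendix~\ref{sec:proofs} contains the full proof of the regularity theorem.

\section{Coresets in the Ulam Metric}\label{sec:def}

Let $\Sd$ be the set of permutations of $d$ letters, viewed as strings, and let $\lcs$ denote the length of a longest common subsequence. The Ulam distance is $D(\pi,\tau)=d-\lcs(\pi,\tau)$. It can be computed in time $O(d\log d)$. The notation $O_\veps(\cdot)$ hides a factor that depends only on $\veps$ and is at most a tower of twos of height $\mathrm{poly}(1/\veps)$.

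An instance consists of a set $X\subseteq\Sd$ of $n$ points, positive weights $w$, and a number $k$. Any permutation may be a center, and centers may coincide. An \emph{assignment} is a map $\sigma:X\times[k]\to\mathbb{R}_{\ge0}$ with $\sum_i\sigma(x,i)=w(x)$ for all $x$. For a nonnegative tuple $\Gamma=(t_1,\dots,t_k)$ that sums to $w(X)$, we write $\sigma\sim\Gamma$ if $\sum_x\sigma(x,i)=t_i$ for all $i$. For $C=(c_1,\dots,c_k)$ put
\[
\cost(\sigma,C)=\sum_{x,i}\sigma(x,i)D(x,c_i),\qquad
\cost(X,w,C,\Gamma)=\min_{\sigma\sim\Gamma}\cost(\sigma,C).
\]
Let $\opt$ be the minimum of $\cost(\sigma,C)$ over all $\sigma$ and $C$.

\begin{definition}[$\alpha$-Universal Weak Coreset~\cite{jk23}]
Let $J\subseteq\Sd$ and $S\subseteq X$ be random sets, and let $v$ be weights on $S$ with $v(S)=w(X)$. The triple $(J,S,v)$ is an \emph{$\alpha$-universal weak coreset} with parameter $\veps$ if the following hold.
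\begin{enumerate}
\item[(A)] For each fixed assignment $\sigma$, with probability at least $0.99$ some $C\in J^k$ has
\[\cost(\sigma,C)\le(\alpha+\veps)\min_{C^*\in\Sd^k}\cost(\sigma,C^*).\]
\item[(B)] With probability at least $0.99$, for all $C\in J^k$ and all $\Gamma$,
\[\cost(S,v,C,\Gamma)\in(1\pm\veps)\,\cost(X,w,C,\Gamma).\]
\end{enumerate}
Its size is $|J|+|S|$. We call $(S,v)$ a \emph{strong coreset} if (B) holds for all $C\in\Sd^k$.
\end{definition}

Minimizing over $\Gamma$ shows that a strong coreset also preserves the usual unconstrained cost.

For independent random variables $\pi,\tau$ and a real function $h(\pi,\tau)$, the \emph{cut norm} is
\[
\cut{h}=\max_{|a|\le1,\ |b|\le 1}\E\big[h(\pi,\tau)\,a(\pi)\,b(\tau)\big].
\]
A bounded function with small cut norm behaves like a matrix of random signs. The next theorem says that the Ulam distance cannot correlate with such a function.

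\begin{theorem}[Regularity of the Ulam distance]\label{thm:mixing}
For every $\veps\in(0,1)$ there is $K=O_\veps(1)$ with the following property. Let $\pi$ and $\tau$ be independent random permutations of any length that always lie within distance $R$ of a fixed permutation. Then every function $h$ with $|h|\le1$ satisfies
\[
\big|\E[h(\pi,\tau)\,D(\pi,\tau)]\big|\le(\veps+K\cut{h})\,R .
\]
\end{theorem}

The proof, given in Appendix~\ref{sec:proofs}, has three parts. First, we reduce to estimating $\lcs$ for strings of length $O_\veps(R)$, with a small additive error. Second, we show that a few fixed orders of the letters cover most of a longest common subsequence. Dilworth's theorem then turns $\lcs$ into a vertex cover problem in a union of a few graphs whose neighborhoods are intervals. Third, we replace each variable of an optimal cover by its conditional expectation given a bounded amount of information about $\pi$ and about $\tau$, and show that the result is still almost a fractional cover. The difficulty in the last part is that the intervals can have $\log d$ different scales, and we cannot pay for each scale separately.

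\begin{corollary}\label{cor:cover}
Let $\mathcal B\subseteq\Sd$ be a ball of radius $R>0$, let $x_1,\dots,x_m\in\mathcal B$, and let $\gamma\in(0,1)$. The vectors $(D(x_j,c))_{j\le m}$ with $c\in\mathcal B$ can be covered by $\exp(O_\gamma(\log^2 2m))$ balls of radius $\gamma R$ in $\ell_\infty$.
\end{corollary}

\begin{proof}
Suppose that $y_1,\dots,y_\ell\in\mathcal B$ are $\gamma R$-shattered. That is, there are reals $r_j$ and, for each $\xi\in\{\pm1\}^\ell$, a center $c_\xi\in\mathcal B$ such that $\xi_j(D(y_j,c_\xi)-r_j)\ge\gamma R$ for all $j$. Choose $j$ and $\xi$ uniformly and independently, and set $\pi=y_j$, $\tau=c_\xi$ and $h=\xi_j$. Then $\E[hD]\ge\gamma R$ and
\[
\cut h\le\max_{|a_j|\le1}\E\Big|\frac1\ell\sum_ja_j\xi_j\Big|\le\ell^{-1/2}.
\]
Theorem~\ref{thm:mixing} with $\veps=\gamma/2$ gives $\ell=O_\gamma(1)$. So the functions $D(\cdot,c)/(2R)$ on $\mathcal B$ have fat-shattering dimension $O_\gamma(1)$ at every scale $\gamma$. By~\cite{abch97}, a class of $[0,1]$-valued functions with fat-shattering dimension $\ell$ at scale $\gamma/4$ has an $\ell_\infty$-cover of radius $\gamma$ and size $\exp(O((\ell+1)\log^2(2m/\gamma)))$ on any $m$ points.
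\end{proof}

We combine this with the standard uniform convergence bound.

\begin{fact}[\cite{pollard84}]\label{fact:uc}
Let $\mathcal F$ be a class of $[-1,1]$-valued functions whose restriction to any $2s$ points has an $\ell_\infty$-cover of radius $\gamma$ and size $\mathcal N$. With probability at least $1-4\mathcal Ne^{-\gamma^2s}$, the average of every $f\in\mathcal F$ over $s$ independent samples is within $O(\gamma)$ of its expectation.
\end{fact}

\section{Coreset Construction}\label{sec:construction}

Both sets are built from a set $B\subseteq X$ of at most $2k$ \emph{anchors}, chosen by $D$-sampling with $O(nk)$ distance computations. Put $\Phi=\sum_xw(x)D(x,B)$. In every metric space $\E\Phi=O(\opt)$~\cite{wei16}. Hence $\Phi=O(\opt)$ with probability at least $0.998$, and we assume this below. We also assume that $\veps$ is below a small absolute constant, and we prove the guarantees with $O(\veps)$ in place of $\veps$. Rescaling $\veps$ gives the stated form.

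\medskip
{\bf Constructing $J$:}
We begin with one cluster. A constant number of unweighted samples is enough to locate its median.

\begin{lemma}\label{lem:sample}
There is $m=O_\veps(1)$ such that the following hold for $m$ independent samples from any distribution $\mu$ on $\Sd$.
\begin{enumerate}
\item[(i)] With probability at least $1-\veps/4$, every optimal median of the sample is a $(1+\veps)$-approximate median of $\mu$.
\item[(ii)] For $\alpha\in[1,2]$, with probability at least $\veps/4$, every $\alpha$-approximate median of the sample is an $(\alpha+2\veps)$-approximate median of $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f(c)$ and $\hat f(c)$ be the mean distance to $c$ under $\mu$ and in the sample. Let $c^*$ minimize $f$, and put $\Delta=f(c^*)$. The case $\Delta=0$ is trivial. Set $r=24\Delta/\veps$ and $R=500\Delta/\veps^3$.

With probability at least $1-\veps/8$ we have $\hat f(c^*)\le8\Delta/\veps$. In that case every $c$ with $\hat f(c)\le2\hat f(c^*)$ satisfies $D(c,c^*)\le\hat f(c)+\hat f(c^*)\le r$. For such $c$, the function $\psi_c(x)=D(x,c)-D(x,c^*)$ is bounded by $r$ in absolute value. The points farther than $R$ from $c^*$ have $\mu$-measure at most $\Delta/R$, and they form at most a fraction $8\Delta/(\veps R)$ of the sample. So they contribute at most $9r\Delta/(\veps R)\le\veps\Delta/2$ to the difference between the two means of $\psi_c$.

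For the remaining points, apply Corollary~\ref{cor:cover} and Fact~\ref{fact:uc} to the functions $\psi_c(x)\mathbf 1[D(x,c^*)\le R]/R$ with $D(c,c^*)\le r$. For a suitable $m=O_\veps(1)$, with probability at least $1-\veps/8$, these points contribute at most $\veps\Delta/2$ for all such $c$ at once. Therefore, with probability at least $1-\veps/4$,
\[
f(c)-\Delta\le\hat f(c)-\hat f(c^*)+\veps\Delta\qquad\text{whenever }\hat f(c)\le2\hat f(c^*).
\]
This gives (i). By Markov's inequality, $\hat f(c^*)\le(1+\veps)\Delta$ with probability at least $\veps/2$. When both events hold, an $\alpha$-approximate median $c$ of the sample has $f(c)\le\Delta+(\alpha-1)(1+\veps)\Delta+\veps\Delta$. This gives (ii).
\end{proof}

\begin{theorem}\label{thm:J}
Let $\alpha\in[1,2]$, and let $\mathcal M$ be a deterministic procedure that returns an $\alpha$-approximate median of any list of $m=O_\veps(1)$ permutations. With $O(nk)$ distance computations and $(2k)^{O_\veps(1)}$ calls to $\mathcal M$, we can construct a set $J$ of size $(2k)^{O_\veps(1)}$ that satisfies (A).
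\end{theorem}

\begin{proof}
Define a distribution on $X$ by
\[
p(x)=\frac{w(x)D(x,B)}{2\Phi}+\frac{\mathbf 1[x\in B]}{2|B|}.
\]
If $\Phi=0$, take the uniform distribution on $B$ instead. Draw $N=\Theta(mk\veps^{-2}\log2k)$ independent points from $p$, with a large enough constant. Let $J$ consist of the outputs of $\mathcal M$ on all subsequences of length $m$. Then $|J|\le(eN/m)^m=(2k)^{O_\veps(1)}$.

Fix $\sigma$ and a cluster $i$ of total weight $t_i>0$. Move the share $\sigma(x,i)$ of each point $x$ with $D(x,B)\le\veps\Phi/(kt_i)$ to its nearest anchor. The movement costs at most $\veps\Phi/k$. Let $\mu_i$ be the moved cluster, normalized to a distribution. A point $x\notin B$ in its support has $\mu_i(x)\le w(x)/t_i\le(2k/\veps)p(x)$. An anchor $b$ has $\mu_i(b)\le1\le4k\,p(b)$. Thus $\mu_i\le Lp$ with $L=4k/\veps$.

For the analysis, mark each drawn point $x$ independently with probability $\mu_i(x)/(Lp(x))$. The number of marked points is binomial with mean $N/L$. Given this number, they are independent samples from $\mu_i$. By a Chernoff bound and Lemma~\ref{lem:sample}(ii), with probability at least $1-1/(1000k)$ they contain $\Omega(\veps^{-1}\log2k)$ disjoint groups of size $m$, and on at least one group $\mathcal M$ returns an $(\alpha+2\veps)$-approximate median $c_i$ of $\mu_i$.

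Take a union bound over the clusters, choose any center in $J$ for an empty cluster, and undo the movement. For every $C^*$ we get
\[
\cost(\sigma,C)\le(\alpha+2\veps)\big(\cost(\sigma,C^*)+\veps\Phi\big)+\veps\Phi .
\]
Since $\Phi=O(\opt)=O(\cost(\sigma,C^*))$, this proves (A).
\end{proof}

{\bf Constructing the set $S$:}
Partition $X$ into cells $X_b$ by nearest anchor, and let $\Phi_b=\sum_{x\in X_b}w(x)D(x,b)$. If $\Phi_b=0$, keep $b$ with its weight. Otherwise define, for $x\in X_b$,
\[
\delta(x)=D(x,b),\qquad\bar\delta=\Phi_b/w(X_b),\qquad\rho(x)=\delta(x)+\bar\delta .
\]
Draw $s$ independent points from $X_b$, choosing $x$ with probability $w(x)\rho(x)/(2\Phi_b)$. Give each the preliminary weight $2\Phi_b/(s\rho(x))$. Then rescale these weights so that they sum to $w(X_b)$. Let $(S,v)$ be the union over all cells.

\begin{theorem}[Main theorem: strong coreset]\label{thm:S}
For a suitable $s=O_\veps(k\log^22k)$, the pair $(S,v)$ is a strong coreset for Ulam $k$-median. It has size $O_\veps(k^2\log^22k)$ and is built with $O(nk)$ distance computations.
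\end{theorem}

\begin{proof}
For $x\in X_b$, let $\tilde D(x,c)=D(b,c)$ if $D(x,b)<\veps D(b,c)$, and let $\tilde D(x,c)=D(x,c)$ otherwise. Then $\tilde D\in(1\pm2\veps)D$, so it suffices to compare costs under $\tilde D$. By duality for the transportation problem, the cost of $(X,w)$ under $\tilde D$ is
\begin{equation}\label{eq:dual}
\max_{\beta\in\mathbb R^k}\Big\{\sum_xw(x)\phi(x)-\sum_i\beta_it_i\Big\},
\qquad\text{where }\phi(x)=\min_i\big(\tilde D(x,c_i)+\beta_i\big).
\end{equation}
The same formula holds for $(S,v)$. Fix a cell with $\Phi_b>0$. We bound the covering number of the functions $\psi=(\phi-\phi(b))/\rho$, over all $C$ and $\beta$, on any $2s$ points of $X_b$.

Consider one center $c$. Put $\Delta=D(b,c)$ and $e_c(x)=\tilde D(x,c)-\Delta$, so that $|e_c|\le\delta$. There are three kinds of points.
\begin{itemize}
\item If $\delta(x)<\veps\Delta$, then $e_c(x)=0$.
\item If $\delta(x)\ge\Delta/\veps$, then $|e_c(x)-\delta(x)|\le2\veps\delta(x)$.
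\item Let $\delta_0$ be the least value of $\delta$ on the remaining points. These points, $b$ and $c$ all lie within distance $R=\delta_0/\veps^2$ of $b$. Corollary~\ref{cor:cover} with $\gamma=\veps^3$, applied to these points and $b$, determines $e_c(x)$ up to $2\veps\delta(x)$.
\end{itemize}
The three kinds are consecutive in the order of $\delta$, so there are $O(s^2)$ ways to split the points. Hence the functions $e_c/\rho$ have a cover of radius $2\veps$ and size $\exp(O_\veps(\log^22s))$.

Now put $\beta_i'=D(b,c_i)+\beta_i-\phi(b)$. These numbers are nonnegative and one of them is zero. So $|\psi|\le1$ and
\[
\psi(x)=\min_i\Big\{\frac{e_{c_i}(x)}{\rho(x)}+\min\Big(2,\frac{\beta_i'}{\rho(x)}\Big)\Big\}.
\]
The second term is monotone in $\beta_i'$. After rounding to multiples of $\veps$, it therefore takes only $O(s/\veps)$ patterns on the $2s$ points. Thus the functions $\psi$ have a cover of radius $3\veps$ and size $\exp(O_\veps(k\log^22s))$.

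Add the function $\bar\delta/\rho$ to the class, and apply Fact~\ref{fact:uc}. For a suitable $s=O_\veps(k\log^22k)$, with probability at least $1-1/(1000k)$, all sample averages are within $O(\veps)$ of their expectations. The functions $\psi$ show that the preliminary weights estimate $\sum_{x\in X_b}w(x)(\phi(x)-\phi(b))$ up to $O(\veps)\Phi_b$. The function $\bar\delta/\rho$ shows that the rescaling factor is $1\pm O(\veps)$. Since $|\psi|\le1$, rescaling changes the estimate by a further $O(\veps)\Phi_b$.

After rescaling, the sample and the cell have the same total weight, so the terms $\phi(b)$ cancel. Summing over the cells gives
\[
\Big|\sum_{x\in S}v(x)\phi(x)-\sum_{x\in X}w(x)\phi(x)\Big|\le O(\veps)\Phi
\qquad\text{for all $C$ and $\beta$.}
\]
By~\eqref{eq:dual}, the two costs differ by at most $O(\veps)\Phi$ for all $C$ and $\Gamma$. Finally, $\Phi=O(\opt)=O(\cost(X,w,C,\Gamma))$.
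\end{proof}

Together, Theorems~\ref{thm:J} and~\ref{thm:S} answer the question of~\cite{jk23}.

\begin{theorem}[Main theorem: universal weak coreset]\label{thm:main}
Every Ulam $k$-median instance has a $1$-universal weak coreset of size $(2k)^{O_\veps(1)}$. For $\alpha\in[1,2]$, an $\alpha$-universal weak coreset of this size can be built with $O(nk)$ distance computations and $(2k)^{O_\veps(1)}$ calls to a deterministic $\alpha$-approximation for the median of $O_\veps(1)$ permutations.
\end{theorem}

The first statement takes $\mathcal M$ to be exhaustive search. It cannot be made efficient unless $\mathrm{NP}=\mathrm{RP}$. Indeed, for $k=1$ a polynomial-time construction for every fixed $\veps$ would give a randomized approximation scheme for the Ulam median, which is hard to approximate~\cite{azgor26}.

\section{Applications}\label{sec:applications}

\subsection{Clustering with size-based constraints}

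In balanced $k$-median, the total weight of cluster $i$ must lie in a given range $[l_i,u_i]$. This includes ordinary $k$-median, uniform capacities and $r$-gathering.

\begin{theorem}\label{thm:balanced}
Let $\alpha\in[1,2]$. Suppose that the Ulam median of any $m$ permutations has a deterministic $\alpha$-approximation with running time $T_m(d)$. Then a randomized algorithm finds, with probability at least $0.98$, centers of an $(\alpha+\veps)$-approximate solution to balanced Ulam $k$-median. Its running time is
\[
O(nkd\log d)+(2k)^{O_\veps(k)}\big(T_m(d)+d\log d\big),\qquad\text{where }m=O_\veps(1).
\]
\end{theorem}

\begin{proof}
Build $(J,S,v)$ by Theorem~\ref{thm:main}. For each $C\in J^k$, use a minimum-cost flow to minimize $\cost(S,v,C,\Gamma)$ over the tuples $\Gamma$ that obey the bounds. Return the best $C$. Property (A), applied to an optimal assignment, shows that some $C\in J^k$ is $(\alpha+\veps)$-approximate. Property (B) shows that every $C$ is evaluated within a factor $1\pm\veps$. Now rescale $\veps$.
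\end{proof}

For every fixed $m$, there is a polynomial-time algorithm with $\alpha=3/2$~\cite{cdk21,azgor26}. So for fixed $\veps$ we obtain a $(3/2+\veps)$-approximation in time $O(nkd\log d)+(2k)^{O_\veps(k)}d^{O_\veps(1)}$. Any better factor that holds for every fixed $m$ carries over in the same way.

\subsection{Fair clustering and other labeled versions}

Property (A) does not refer to the constraint. Consider any problem in which feasibility depends only on the assignment $\sigma$, such as fair or $l$-diversity clustering. Suppose that we can compute a cheapest feasible assignment to given centers. Running that computation on $X$ for each of the $(2k)^{O_\veps(k)}$ tuples in $J^k$ gives an $(\alpha+\veps)$-approximation with probability at least $0.99$. The same set $J$ is used for every such problem, whatever the number of labels.

\subsection{Discussion and Open Problems}

The weak point of our bounds is their dependence on $\veps$. The tower comes from one step, the strong regularity lemma in Lemma~\ref{lem:vc}. We do not know whether a polynomial dependence is possible, or whether the size of the strong coreset can be made nearly linear in $k$.

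Our proof uses in an essential way that no letter occurs twice in a string. It would be interesting to know whether edit distance on general strings has coresets whose size is independent of the string length.

\appendix
\section{Detailed Proofs}\label{sec:proofs}

This appendix proves Theorem~\ref{thm:mixing}, and its notation is local. Throughout, $\pi$ and $\tau$ are independent random variables with finite ranges, and $\pi'$ is an independent copy of $\pi$. We write $h(\pi)$ for the function $h(\pi,\cdot)$, and $\langle f,g\rangle=\E_\tau f(\tau)g(\tau)$.

A function $g(\pi,\tau)$ is \emph{$r$-simple} if the ranges of $\pi$ and $\tau$ can each be partitioned into at most $r$ classes so that $g$ is constant on every product of two classes. When we speak of several simple functions, each has its own partitions. We use three elementary facts.
\begin{enumerate}
\item[(F1)] An $r$-simple function $g$ with $|g|\le1$ is a sum of $r$ products $a(\pi)b(\tau)$ with $|a|,|b|\le1$. Hence $\cut{gh}\le r\cut h$.
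\item[(F2)] If $|g(\tau)|\le1$, then $\E_\pi|\langle h(\pi),g\rangle|\le\cut h$.
\item[(F3)] Every finite family of intervals has a subfamily with the same union that covers no point more than twice.
\end{enumerate}

\subsection{Averages over intervals}

The first lemma says that the averages of a bounded function over all intervals through a typical point take few essentially different values, however many scales there are.

\begin{lemma}\label{lem:averages}
Let $F$ map $[N]$ into the unit ball of a Hilbert space, and let $0<\eta\le1/20$. Write $F_Q$ for the average of $F$ over $Q$. There are finite sets $\mathcal G_1,\dots,\mathcal G_N$ in the convex hull of $F([N])\cup\{0\}$ such that $\sum_s|\mathcal G_s|=O(\eta^{-5}N)$ and, for every interval $Q\subseteq[N]$ and every $s\in Q$, the vector $F_Q$ is within $O(\eta)$ of the convex hull of $\mathcal G_s$.
\end{lemma}

\begin{proof}
View $F$ as a step function on $\mathbb R$ that equals $F(s)$ on $[s-1,s)$ and vanishes outside $[0,N)$. Then $\int\|F\|^2\le N$. Consider the three dyadic systems
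\[
\{2^j([0,1)+i+(-1)^j\theta):i,j\in\mathbb Z\},\qquad\theta\in\{0,1/3,2/3\}.
\]
Every interval $Q$ lies in a member $A$ of one of them with $|A|\le6|Q|$. To see this, take $2^j\in(3|Q|,6|Q|]$. The endpoints of the three systems at that length are $2^j/3$ apart, so $Q$ contains at most one of them.

Fix a system. Its \emph{top} intervals are those, at most two, that meet $[0,N)$ and have length in $[6N,12N)$. We consider the dyadic intervals $A$ of length at least $1$ inside them, and single out two kinds.

Let $b=\lceil\log_2(1/\eta)\rceil$. The \emph{parts} of $A$ are its $2^b$ dyadic subintervals of length $2^{-b}|A|$. Call $A$ \emph{rough} if $\|F_P-F_A\|>\eta$ for some part $P$. Martingale differences are orthogonal, and each occurs in at most $b$ of the levels of the sum below. Hence
\[
2^{-b}\eta^2\sum_{A\text{ rough}}|A|\le\sum_A\ \sum_{P\text{ part of }A}|P|\,\|F_P-F_A\|^2\le bN .
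\]

The top intervals are \emph{stopping} intervals. Recursively, so are the maximal dyadic subintervals $A'$ of a stopping interval $A$ with $\|F_{A'}-F_A\|>\eta$. These satisfy
\[
\int_A\|F-F_A\|^2\ge\sum_{A'}\Big(\eta^2|A'|+\int_{A'}\|F-F_{A'}\|^2\Big).
\]
By telescoping, the stopping intervals have total length at most $24N+N/\eta^2$.

For real $x$, let $\mathcal G(x)$ consist of $F_A$ for the stopping intervals $A\ni x$, and of $F_P$ for the parts $P$ of the rough intervals $A\ni x$, in all three systems. The bounds above give $\int|\mathcal G(x)|\,dx=O(b4^b\eta^{-2}N)=O(\eta^{-5}N)$. Let $\mathcal G_s$ be a smallest set $\mathcal G(x)$ with $x\in[s-1,s)$.

Now let $s\in Q\subseteq A$ with $|A|\le6|Q|$. The parts of $A$ inside $Q$ cover all but a fraction $12\eta$ of $Q$. So $F_Q$ is within $24\eta$ of an average of vectors $F_P$. If $A$ is rough, these vectors belong to $\mathcal G_s$. Otherwise they are within $\eta$ of $F_A$, and $F_A$ is within $\eta$ of the average over the smallest stopping interval that contains $A$. That average belongs to $\mathcal G_s$.
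\end{proof}

\subsection{A counting lemma}

We consider bipartite graphs that depend on $(\pi,\tau)$. They have $N$ fixed left vertices, denoted $u$, and $N$ fixed right vertices, denoted $s$.

\begin{definition}
An \emph{$r$-layer} is given by the following data.
\begin{itemize}
\item A fixed numbering of the right vertices by $[N]$.
\item For each $u$, a possibly empty interval $Q(u)\subseteq[N]$. Either all these intervals are functions of $\pi$ alone, or all are functions of $\tau$ alone. For each fixed $u$, the possible values of $Q(u)$ are totally ordered by inclusion.
\item For each vertex, an $r$-simple indicator that says whether it is \emph{active}.
\end{itemize}
Its edges are the pairs $(u,s)$ of active vertices with $s\in Q(u)$.
\end{definition}

Let $Q^{(i)}$ denote the interval $Q$ extended by $i|Q|$ integers at each end. Given a layer and $L\ge1$, define the \emph{load} of $s$ and the \emph{weight} of $(u,s)$ by
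\[
\lambda(s)=\sum_u\frac{\mathbf 1[s\in Q(u)^{(2)}]}{|Q(u)|},\qquad
W(u,s)=\frac{\mathbf 1[s\in Q(u)]\ \mathbf 1[\lambda(s)\le L]}{|Q(u)|}.
\]
Empty intervals contribute zero. Note that
\begin{equation}\label{eq:sums}
\sum_s\lambda(s)\le5N,\qquad\sum_sW(u,s)\le1,\qquad\sum_uW(u,s)\le L .
\end{equation}

\begin{lemma}\label{lem:counting}
For each vertex $y$, let $|h_y|\le1$ and $\cut{h_y}\le\kappa$, where $0<\kappa\le1$. Let $g_y=a_y(\pi)b_y(\tau)$ with $|a_y|,|b_y|\le1$. Then the quantities
\[
\Lambda_1=\E\sum_{u,s}W(u,s)h_ug_s\qquad\text{and}\qquad\Lambda_2=\E\sum_{u,s}W(u,s)g_uh_s
\]
are $O(\sqrt L\,\kappa^{1/12}N)$ in absolute value.
\end{lemma}

\begin{proof}
By symmetry, assume that the intervals depend on $\pi$. We show this dependence by a subscript.

\emph{The first quantity.} Apply Cauchy--Schwarz in $(s,\tau)$ to remove $b_s(\tau)$, and expand the square:
\[
\Lambda_1^2\le N\,\E_{\pi,\pi'}\sum_{u,u'}\Big(\sum_sW_\pi(u,s)W_{\pi'}(u',s)\Big)\,\big|\langle h_u(\pi),h_{u'}(\pi')\rangle\big| .
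\]
By symmetry, at the cost of a factor $2$, we keep only the terms with $|Q_\pi(u)|\le|Q_{\pi'}(u')|$. We will bound their coefficients by numbers that do not depend on $\pi$.

Let $c_u$ be a point common to all nonempty values of $Q(u)$. For $\ell\ge1$ define
\[
\lambda_{u,\pi'}(\ell)=\sum_{u'':\ |Q_{\pi'}(u'')|\ge\ell}\frac{\mathbf 1[c_u\in Q_{\pi'}(u'')^{(1)}]}{|Q_{\pi'}(u'')|}.
\]
Let $\mathcal U(u,\pi')$ be the set of $u'$ with $c_u\in Q_{\pi'}(u')^{(1)}$ and $\lambda_{u,\pi'}(|Q_{\pi'}(u')|)\le L$. Considering the member with the shortest interval gives
\[
\sum_{u'\in\mathcal U(u,\pi')}\frac1{|Q_{\pi'}(u')|}\le L .
\]

Suppose that a kept term has a nonzero coefficient, and put $\ell=|Q_{\pi'}(u')|$. Then some $s\in Q_\pi(u)\cap Q_{\pi'}(u')$ has $\lambda_{\pi'}(s)\le L$. Since $|s-c_u|<|Q_\pi(u)|\le\ell$, we have $c_u\in Q_{\pi'}(u')^{(1)}$. For the same reason, every $u''$ counted in $\lambda_{u,\pi'}(\ell)$ has $s\in Q_{\pi'}(u'')^{(2)}$. So $\lambda_{u,\pi'}(\ell)\le\lambda_{\pi'}(s)\le L$, and $u'\in\mathcal U(u,\pi')$. The coefficient is at most $1/\ell$ by~\eqref{eq:sums}. Using (F2),
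\[
\Lambda_1^2\le2N\sum_u\E_{\pi'}\sum_{u'\in\mathcal U(u,\pi')}\frac{\E_\pi|\langle h_u(\pi),h_{u'}(\pi')\rangle|}{|Q_{\pi'}(u')|}\le2L\kappa N^2 .
\]

\emph{The second quantity.} Put $F^\pi(s)=\mathbf 1[\lambda_\pi(s)\le L]\,h_s(\pi)$. This is a function of $\tau$ with values in $[-1,1]$. Cauchy--Schwarz in $(u,\tau)$ gives
\[
\Lambda_2^2\le N\sum_u\E_{\pi,\pi'}\big|\langle F^\pi_{Q_\pi(u)},F^{\pi'}_{Q_{\pi'}(u)}\rangle\big| ,
\]
where the average over an empty interval is zero. The two intervals are nested. At the cost of a factor $2$, assume that $Q_\pi(u)\subseteq Q_{\pi'}(u)$. Expand the first average and use~\eqref{eq:sums}:
\begin{align*}
\Lambda_2^2&\le2N\,\E_{\pi,\pi'}\sum_{u,s}W_\pi(u,s)\max_{Q\ni s}\big|\langle h_s(\pi),F^{\pi'}_Q\rangle\big|\\
&\le2NL\,\E_{\pi'}\sum_s\E_\pi\max_{Q\ni s}\big|\langle h_s(\pi),F^{\pi'}_Q\rangle\big| .
\end{align*}
Fix $\pi'$ and apply Lemma~\ref{lem:averages} to $F^{\pi'}$. The maximum is at most $O(\eta)+\sum_{g\in\mathcal G_s}|\langle h_s(\pi),g\rangle|$. Each $g\in\mathcal G_s$ has values in $[-1,1]$ and does not depend on $\pi$. So by (F2) the expectation of the maximum over $\pi$ is at most $O(\eta)+\kappa|\mathcal G_s|$. Hence $\Lambda_2^2=O(LN^2(\eta+\eta^{-5}\kappa))$. Take $\eta=\kappa^{1/6}/20$.
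\end{proof}

\subsection{Vertex covers}

Let $\vc(G)$ be the size of a minimum vertex cover of $G$.

\begin{lemma}\label{lem:vc}
Let $G$ be a union of $M=\mathrm{poly}(1/\veps)$ graphs, each an $r_0$-layer with $r_0=2^{\mathrm{poly}(1/\veps)}$. Then there are $O_\veps(1)$-simple functions $\bar\chi_y$ with values in $[0,1]$, one for each vertex $y$, such that
\[
\E\Big|\vc(G)-\sum_y\bar\chi_y\Big|\le22\veps N .
\]
\end{lemma}

\begin{proof}
Fix a minimum vertex cover for each $(\pi,\tau)$, and let $\chi_y$ indicate that $y$ belongs to it. Put $\zeta=\veps/M$, $L=1/\zeta$ and $\delta=\veps\zeta^3$. Let $\kappa(r)=c\,(\veps\zeta^3/(rr_0)^2)^{12}$ for a small absolute constant $c>0$.

\emph{Regularization.} For each $y$ we keep a partition of the range of $\pi$ and one of the range of $\tau$, initially trivial. Let $\bar\chi_y$ be the conditional expectation of $\chi_y$ given the two classes. We proceed in rounds. Suppose that at the start of a round all partitions have at most $r$ classes. As long as $\cut{\chi_y-\bar\chi_y}>\kappa(r)$, split the partitions of $y$ according to sign functions that attain the cut norm. Each split raises $\E\bar\chi_y^2$ by at least $\kappa(r)^2$. So the round ends with at most $r2^{\kappa(r)^{-2}}$ classes.

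The sum $\sum_y\E\bar\chi_y^2$ never decreases and is at most $2N$. Hence one of the first $\lceil2/\delta^2\rceil$ rounds raises it by at most $\delta^2N$. From now on, $r$ and $\bar\chi_y$ refer to the start of that round, so that $r=O_\veps(1)$. Let $\tilde\chi_y$ be the conditional expectation at its end. With $h_y'=\tilde\chi_y-\bar\chi_y$ and $h_y=\chi_y-\tilde\chi_y$, Pythagoras and Cauchy--Schwarz give
\begin{equation}\label{eq:decomp}
\chi_y-\bar\chi_y=h_y'+h_y,\qquad\sum_y\E|h_y'|\le2\delta N,\qquad|h_y|\le1,\qquad\cut{h_y}\le\kappa(r).
\end{equation}

\emph{Rounding.} For $\theta\in[0,1]$ let
\[
A=\{u:\bar\chi_u<\theta\},\qquad B=\{s:\bar\chi_s<1-\theta-\veps\}.
\]
Put all vertices outside $A\cup B$ into a cover. Averaged over a uniform $\theta$, their number is at most $\sum_y\bar\chi_y+\veps N$. It remains to cover the edges between $A$ and $B$.

Fix $\theta$ and a layer. Let $A'\subseteq A$ and $B'\subseteq B$ be the vertices active in that layer, and put $\omega=\sum_{u\in A',\,s\in B'}W(u,s)$. Every pair with a positive term in this sum is an edge of $G$, so $\chi_u+\chi_s\ge1$. It also has $\bar\chi_u+\bar\chi_s<1-\veps$. Therefore
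\[
\veps\,\omega\le\sum_{u\in A',\,s\in B'}W(u,s)\,(h_u'+h_s'+h_u+h_s).
\]
By~\eqref{eq:sums} and~\eqref{eq:decomp}, the terms with $h'$ have expectation at most $2L\delta N=2\veps\zeta^2N$.

For the terms with $h$, note that membership of each vertex in $A'$ or $B'$ is $rr_0$-simple. By (F1), we can absorb one of the two indicators into $h$, which multiplies the cut norm by at most $rr_0$, and expand the other into $rr_0$ products. Lemma~\ref{lem:counting} then bounds the expectation by $O((rr_0)^2\sqrt L\,\kappa(r)^{1/12}N)$. This is at most $\veps\zeta^2N$ by the choice of $\kappa$. Thus $\E\omega\le3\zeta^2N$.

The following three sets cover all edges of the layer between $A'$ and $B'$.
\begin{itemize}
\item The right vertices with load above $L$. There are at most $5\zeta N$ of them. Let $B''$ be the rest of $B'$.
\item The vertices $u\in A'$ with $Q(u)\ne\emptyset$ and $|B''\cap Q(u)|\ge\zeta|Q(u)|$. There are at most $\omega/\zeta$ of them.
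\item The vertices of $B''$ that lie in $Q(u)$ for some other $u\in A'$. By (F3), there are at most $2\zeta N$ of them.
\end{itemize}
Their expected total size is at most $10\zeta N$. Sum over the $M$ layers and average over $\theta$. This gives
\[
\E\Big(\vc(G)-\sum_y\bar\chi_y\Big)_+\le11\veps N .
\]
Since $\E\bar\chi_y=\E\chi_y$, the quantity in parentheses has mean zero. Its expected absolute value is therefore at most $22\veps N$.
\end{proof}

\subsection{Longest common subsequences}

In the next lemma, each of $\pi$ and $\tau$ determines a string, which we denote by the same symbol.

\begin{lemma}\label{lem:lcs}
For every $\veps\in(0,1)$ there is $K=O_\veps(1)$ with the following property. If the strings $\pi$ and $\tau$ have length at most $N$ and neither repeats a letter, then every $h$ with $|h|\le1$ satisfies
\[
\big|\E[h\cdot\lcs(\pi,\tau)]\big|\le(\veps+K\cut h)N .
\]
\end{lemma}

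\begin{proof}
First suppose that the alphabet $V$ has exactly $N$ letters. For each pair of strings, fix a longest common subsequence, and let $I(\pi,\tau)$ be its set of letters.

\emph{A few fixed orders suffice.} Draw $m=\lceil\veps^{-4}\rceil$ independent copies $(\pi_j,\tau_j)$ of $(\pi,\tau)$. Define
\[
P_j(\pi)=I(\pi,\tau_j)\cap I(\pi_j,\tau_j),\qquad P_j'(\tau)=I(\pi_j,\tau),\qquad Z_j=P_j(\pi)\cap P_j'(\tau),
\]
and let $Z=\bigcup_jZ_j$. The letters of $P_j(\pi)$ have the same order in $\pi$ as in $\pi_j$. The letters of $P_j'(\tau)$ have the same order in $\tau$ as in $\pi_j$.

Fix a letter $e$, and let $\mathcal E$ be the bipartite graph of pairs $(\pi,\tau)$ with $e\in I(\pi,\tau)$. For an edge $(\pi,\tau)$ of $\mathcal E$, we have $e\in Z_j$ exactly when $(\pi_j,\tau_j)$ completes it to a $4$-cycle. Let $\mathcal E'$ be the set of edges for which this has probability below $\veps^3$, and let $p$ be its measure. The $4$-cycle density of $\mathcal E'$ is at least $p^4$, by two applications of Cauchy--Schwarz. It is also at most $p\veps^3$. So $p\le\veps$, and
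\[
\Pr[e\in I(\pi,\tau)\setminus Z]\le\veps+(1-\veps^3)^m\le2\veps .
\]
We can therefore fix the $m$ pairs so that $\E|I(\pi,\tau)\setminus Z|\le2\veps N$. Let $\lcs_Z$ be the length of a longest common subsequence that uses only letters of $Z$. Then $\E|\lcs-\lcs_Z|\le2\veps N$. Each indicator $\mathbf 1[e\in Z_j]$ is $2$-simple, and each $\mathbf 1[e\in Z]$ is $2^m$-simple.

\emph{A vertex cover.} For $e,f\in Z$, write $e\prec f$ if $e$ precedes $f$ in $\pi$ and follows it in $\tau$. This is a partial order, and its antichains are the common subsequences. Let $G_0$ have a left and a right copy of $V$, with an edge from the left copy of $e$ to the right copy of $f$ whenever $e\prec f$. By the theorems of Dilworth and K\H{o}nig~\cite{ful56},
\[
\lcs_Z=|Z|-\vc(G_0).
\]

\emph{Layers.} Fix $j$, and number $V$ by $[N]$ so that the letters of $\pi_j$ appear in increasing order. For a letter $e$, let $p$ be the number of the last letter of $P_j(\pi)$ strictly before $e$ in $\pi$. Let $q$ be the number of the last letter of $P_j'(\tau)$ strictly before $e$ in $\tau$. Use the value $0$ if there is no such letter or if $e$ is absent. For $e\in Z$ and $f\in Z_j$,
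\[
e\prec f\iff p<f\le q .
\]
Here $p$ depends only on $\pi$, and $q$ only on $\tau$.

Let $\ell=\lceil m/\veps\rceil$. For $i\in[\ell]$, let $c_i=c_i(e,j)$ be the least integer with $\Pr[p\le c_i]\ge i/\ell$. For each pair $(j,i)$ define two layers. In both, the active right vertices are the letters of $Z_j$.
\begin{itemize}
\item In the first, $Q(e)=(p,c_i]$, and $e$ is active if $e\in Z$ and $q\ge c_i$.
\item In the second, $Q(e)=(c_i,q]$, and $e$ is active if $e\in Z$ and $p\le c_i$.
\end{itemize}
These are $2^{m+1}$-layers, and all their edges belong to $G_0$. If some $c_i$ lies in $[p,q]$, they contain every edge from $e$ to $Z_j$. If $p<q$ and no $c_i$ lies in $[p,q]$, then $p$ and $q$ lie in the same component of $\mathbb R\setminus\{c_1,\dots,c_\ell\}$. By independence, this has probability at most $1/\ell$.

Let $G\subseteq G_0$ be the union of these $2m\ell$ layers. The expected number of left vertices that lose an edge is at most $mN/\ell\le\veps N$. Hence $\E|\vc(G_0)-\vc(G)|\le\veps N$. With Lemma~\ref{lem:vc},
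\[
\E\Big|\lcs(\pi,\tau)-\sum_e\mathbf 1[e\in Z]+\sum_y\bar\chi_y\Big|\le25\veps N .
\]
The two sums have $3N$ terms in all, each $O_\veps(1)$-simple and bounded by $1$. So (F1) gives $|\E[h\cdot\lcs]|\le(25\veps+O_\veps(1)\cut h)N$. Rescaling $\veps$ proves the lemma in this case.

For a general alphabet, delete from both strings every letter that occurs in $\pi$ with probability below $\veps$. By independence, this lowers $\lcs$ by at most $\veps\sum_e\Pr[e\text{ occurs in }\tau]\le\veps N$ in expectation. At most $N/\veps$ letters remain. Apply the first case with $\veps^2$ in place of $\veps$, and rescale again.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixing}}

Lemma~\ref{lem:lcs} has an error proportional to the length of the strings, and we need an error proportional to $R$. We show that $\pi$ and $\tau$ interact essentially only within a fixed set of $O_\veps(R)$ positions.

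Add a new first letter and a new last letter to all permutations. This changes no distance, and both letters belong to every longest common subsequence. Name the letters $V=\{0,1,\dots,d+1\}$ in the order of the fixed permutation. Let $\eta\in(0,1/2]$ be the reciprocal of an integer. All intervals below are intervals of integers.

\emph{The fixed set.} For a permutation $\rho$ in the ball, fix a longest increasing subsequence $K_\rho$. Let $M_\rho=V\setminus K_\rho$, so that $|M_\rho|\le R$. Let $p_\rho(e)$ be the last letter of $K_\rho$ at or before $e$ in $\rho$. This map is nondecreasing along $\rho$ and is the identity on $K_\rho$. Let $\nu_\rho$ be the measure on $\mathbb Z$ that places one unit at $e$ and one at $p_\rho(e)$ for each $e\in M_\rho$. Define
\begin{align*}
\Omega_\rho&=\text{the union of the intervals $B$ with }\nu_\rho(B)\ge\eta|B|,\\
H_0&=\{s\in\mathbb Z:\Pr[s\in\Omega_\pi]\ge\eta\},\\
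H&=\text{the union of the intervals $B$ with }|B\cap H_0|\ge|B|/2 .
\end{align*}
By (F3), $|\Omega_\rho|\le4R/\eta$. Hence $|H_0|\le4R/\eta^2$, and by (F3) again $|H|\le16R/\eta^2$.

Form a string $\hat\rho$ by listing, in the order of $\rho$, the letters $e$ with $p_\rho(e)\in H$. Tag each with the maximal interval of $H$ that contains $p_\rho(e)$. Two tagged letters are equal only if both the letter and the tag agree. The string $\hat\rho$ repeats no letter and has length at most $|H|+R\le17R/\eta^2$. Put
\[
I_0=K_\pi\cap K_\tau,\qquad L^*=\lcs(\hat\pi,\hat\tau)+|I_0\setminus H| .
\]
We claim that
\begin{equation}\label{eq:local}
L^*\le\lcs(\pi,\tau)\qquad\text{and}\qquad\E[\lcs(\pi,\tau)-L^*]\le16\eta R .
\end{equation}

For the first part, take a common subsequence of $\hat\pi$ and $\hat\tau$, a letter $f$ in it with tag $B$, and a letter $e\in I_0\setminus H$. Then $e$ lies to the left or to the right of the whole interval $B$. Since $p_\pi$ and $p_\tau$ are monotone, $e$ and $f$ are distinct and have the same order in $\pi$ and $\tau$. So all of $I_0\setminus H$ can be added to the subsequence.

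\emph{Gaps and their gains.} For the second part, let $I$ be a longest common subsequence of $\pi$ and $\tau$. Consecutive letters $c<c'$ of $I\cap I_0$ define a \emph{gap} $C=[c,c')$. Let $I_C$ be the part of $I$ strictly between $c$ and $c'$ in the order of $\pi$. Every $e\in I_C$ has $p_\pi(e),p_\tau(e)\in C$. Define the \emph{gain}
\[
g_C=|I_C|-|I_0\cap(c,c')| .
\]
It is nonnegative because $I$ is longest, and $|I|=|I_0|+\sum_Cg_C$.

Use $I_C$ in the gaps contained in $H$, and use $I_0$ everywhere else. This gives a common subsequence of $\pi$ and $\tau$. It consists of $I_0\setminus H$ and a common subsequence of $\hat\pi$ and $\hat\tau$. Hence
\begin{equation}\label{eq:gains}
\lcs(\pi,\tau)-L^*\le\sum_{C\not\subseteq H}g_C .
\end{equation}

A gain requires both permutations to move letters from or to the gap:
\begin{equation}\label{eq:both}
g_C\le\min\{\nu_\pi(C),\nu_\tau(C)\}.
\end{equation}
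Indeed, $I_C\cap K_\tau$ is an increasing subsequence of $\pi$ that lies between $c$ and $c'$ in both position and value. Since $K_\pi$ is longest and contains $c$ and $c'$,
\[
|I_C\cap K_\tau|\le|K_\pi\cap(c,c')|\le|I_0\cap(c,c')|+|M_\tau\cap C| .
\]
Every other letter $e$ of $I_C$ belongs to $M_\tau$ and has $p_\tau(e)\in C$. So $g_C\le\nu_\tau(C)$, and the other bound is symmetric.

\emph{Gaps with small gain.} Suppose that $0<g_C<\eta|C|$. Then $|C|\ge2$, so at least half of $C$ lies in $V\setminus(I\cap I_0)$. This set has at most $4R$ elements, because $|V\setminus I|\le2R$ and $|V\setminus I_0|\le2R$. The total gain of these gaps is at most $8\eta R$.

\emph{Gaps with large gain.} To each gap $C\not\subseteq H$ with $g_C\ge\eta|C|$, attach the interval $[c,c+g_C/\eta)$, which contains $C$. Whenever two attached intervals intersect, replace them by the interval that starts at the smaller left endpoint and whose length is the sum of their lengths. The new interval contains both. We end with disjoint intervals $B$. Each contains the gaps merged into it, and their gains sum to $\eta|B|$.

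By~\eqref{eq:both}, each such $B$ lies in $\Omega_\pi\cap\Omega_\tau$. Also $B\not\subseteq H$, so more than half of $B$ lies outside $H_0$. The total gain of these gaps is therefore at most $2\eta\,|(\Omega_\pi\cap\Omega_\tau)\setminus H_0|$. By independence, its expectation is at most
\[
2\eta\sum_{s\notin H_0}\Pr[s\in\Omega_\pi]\Pr[s\in\Omega_\tau]\le2\eta^2\,\E|\Omega_\tau|\le8\eta R .
\]
With~\eqref{eq:gains}, this proves~\eqref{eq:local}.

\emph{Conclusion.} By~\eqref{eq:local}, the distance $D(\pi,\tau)=|V|-\lcs(\pi,\tau)$ differs by at most $16\eta R$ in expected absolute value from
\[
|V|-L^*=|V\cap H|+|M_\pi\setminus H|+|M_\tau\setminus H|-|(M_\pi\cap M_\tau)\setminus H|-\lcs(\hat\pi,\hat\tau).
\]
Each of the first three terms depends on at most one of $\pi$ and $\tau$, and is at most $16R/\eta^2$. Together they contribute $O(\eta^{-2}R\cut h)$ to the correlation with $h$. The fourth term is the $\lcs$ of the sets $M_\pi\setminus H$ and $M_\tau\setminus H$, each listed in increasing order. So Lemma~\ref{lem:lcs} applies to the last two terms, with strings of length at most $17R/\eta^2$. Using it with parameter $\eta^3$ gives
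\[
\big|\E[h\,D(\pi,\tau)]\big|\le\big(50\eta+O_\eta(1)\cut h\big)R .
\]
Taking $\eta=1/\lceil50/\veps\rceil$ completes the proof. \qed

\end{document}
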